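\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Robust Equilibrium Existence Forces a Potential\\ in Extensions of Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potential functions are the standard way to show that a class of games always has a pure Nash equilibrium. The recent entropy potential for type-composition games has a particular shape: after taking logarithms, every utility is a marginal contribution to a function of the users of the chosen action. We ask whether an existence guarantee must come from a potential of this shape.

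We consider games in which each player picks one action from an individual set. Each action carries either an ordinary congestion resource, with increasing payoffs allowed, or a resource from a given family whose utilities depend arbitrarily on who uses it. We prove that all these games have an equilibrium, however ties are broken by a secondary congestion game with player-specific constants, if and only if for every finite subfamily one increasing rescaling turns all utilities into marginal contributions. No continuity, monotonicity, or symmetry is assumed. Under a richness condition, the equivalence holds without tie-breaking. In particular, among resources with positive utilities there is a unique maximal family that contains type-composition resources with action values and guarantees equilibria in these games, and its rescaling is the logarithm. We also show that weighted Bakers and Millers games with two-sided location restrictions, and weighted homophilic resource selection games, may have no equilibrium, and that deciding existence for them is NP-complete.
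\end{abstract}

\section{Introduction}

A model of strategic location choice predicts a stable outcome only if it has a \emph{pure Nash equilibrium} (PNE), a state in which no player gains by changing its action. The classical source of such states is Rosenthal's theorem~\cite{Ros73}. If the utility of an action depends only on the number of its users, then the game has a potential function, and every maximizer of that function is a PNE.

In many applications, players also care about \emph{who} the other users are. Alimi \emph{et al.}~\cite{Entropy} recently found a potential for one such setting, the \emph{type-composition games}. There, the utility of a player is the number of users of its action divided by the number of users of its own type. Their proof can be read as having two steps. The utility is first rescaled by a logarithm, which does not change any preference. The rescaled utility is then recognized as the player's marginal contribution to a function of the set of users, namely a log-multinomial coefficient.

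How far does this recipe reach, and does its failure tell us anything? For a single game it does not. A generalized ordinal potential exists exactly when all sequences of improving moves terminate~\cite{MS96}, and many games have both a cycle of improving moves and a PNE. Ruling out a potential therefore usually leaves the existence question open.

We show that the situation changes for classes of games. Extend singleton congestion games by any family of new resources. If equilibrium existence survives, and does not depend on how ties are broken, then the two-step recipe proves it. Otherwise, the failure of the recipe can be converted into a game and a tie-breaking rule without any equilibrium.

\subsection{Related Work}

Type-composition games~\cite{Entropy} unify the \emph{Bakers and Millers game}~\cite{Aziz,KLS} and \emph{resource selection with homophilic agents}~\cite{GKLS}. That marginal contributions yield a potential goes back to Hart and Mas-Colell~\cite{HM89}; see also Ui~\cite{Ui}. The corresponding local condition is Myerson's balanced contributions~\cite{Mye80}, and Ortmann~\cite{Ort00} studied its multiplicative version. The sufficiency direction of our main theorem is this classical argument.

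The closest necessity result is due to Gopalakrishnan, Marden, and Wierman~\cite{GMW}, who build on Chen, Roughgarden, and Valiant~\cite{CRV}. They prove that a sharing rule guarantees a PNE only if it is a generalized weighted marginal contribution rule. Related characterizations are known for weighted~\cite{HK12}, player-specific~\cite{GK13}, and multiclass~\cite{KS22} congestion games, and for the way in which utilities of several resources are aggregated~\cite{Kuk07}. These characterizations let players combine several resources. They do not carry over to players who choose one action. Indeed, further rules are known to guarantee equilibria in that setting~\cite{MW13}, and type-composition utilities are not marginal contributions before rescaling.

For singleton strategies, there are several sufficient conditions and isolated counterexamples. Potentials exist under player-specific constants~\cite{KLW97,MMMT} and for load balancing~\cite{EKM}. Milchtaich~\cite{Mil96} proved existence without a potential for player-specific \emph{decreasing} payoffs. This does not contradict our result, since his class excludes increasing congestion payoffs.

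Finally, Alimi \emph{et al.}~\cite{Costs} use Gordan's lemma to turn the infeasibility of a linear system into an improvement cycle in the Bakers and Millers game with participation costs. We start from a theorem of the alternative in the same spirit. The new step leads from its certificate to a game in which \emph{every} state is unstable.

\subsection{Our Contribution}

We fix an arbitrary family $\cR$ of resources and study all singleton games, with individual action sets, that combine resources from $\cR$ with ordinary congestion resources. Our main result, Theorem~\ref{thm:main}, states that three properties coincide:
\begin{itemize}
\item all these games have a PNE under every tie-breaking rule (defined in Section~\ref{sec:model});
\item all these games have an ordinal potential;
\item for every finite subfamily, one increasing rescaling turns all utilities into marginal contributions.
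\end{itemize}
To our knowledge, this is the first necessity theorem for potentials that covers singleton strategies and arbitrary set-dependent utilities.

Tie-breaking cannot be dropped in general, but we remove it in two cases. For \emph{rich} families, plain existence is equivalent to the three properties. For games in which at most two mobile players can reach each new resource, guaranteed existence is equivalent to guaranteed convergence (Theorem~\ref{thm:pair}). For a finite, explicitly given family, a linear program finds the rescaling if there is one. Whenever existence is not guaranteed, deciding it is NP-complete (Theorem~\ref{thm:complexity}).

We then return to the entropy potential. Suppose that $\cR$ has positive utilities and contains the type-composition resources with arbitrary action values. Then equilibria are guaranteed if and only if every utility in $\cR$ is a ratio $Z(S)/Z(S\setminus\{i\})$, where $S$ is the set of users (Theorem~\ref{thm:ratio}). Lastly, we show that player weights destroy existence, and make it NP-complete to decide, in the Bakers and Millers game with two-sided location restrictions and in homophilic resource selection. These two results use neither congestion resources nor tie-breaking.

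\section{Resource Games}\label{sec:model}

\paragraph{Resources.}
A \emph{resource} consists of a finite set $P$ of \emph{roles} and a real number $u_i(S)$ for all $i\in S\subseteq P$. This number is the utility of role $i$ when exactly the roles in $S$ are occupied. We abbreviate $S\setminus\{i\}$ by $S-i$. A \emph{congestion resource} has $u_i(S)=a(|S|)$ for some function $a$, called its \emph{table}. Throughout, $\cR$ is a possibly infinite family of resources.

\paragraph{Players and Actions.}
An \emph{$\cR$-game} has finitely many players and actions. Each action carries a copy of a resource from $\cR$ or of a congestion resource. Each player has a nonempty set of available actions and a role at each of them, and different players have different roles at the same action. A player with only one available action is a \emph{resident}; all others are \emph{mobile}.

In a model with types, one would also require that each player only takes roles of its own type. This changes none of our results, because in our general counterexamples each player can reach at most one action that does not carry a congestion resource.

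\paragraph{Utilities and Equilibria.}
In a \emph{profile}, every player chooses one available action and receives the utility of its role there. The \emph{offer} of an action to a player is the utility that the player would receive there, given the choices of the others. A profile is a PNE if every player chooses an action with a highest offer.

A \emph{tie-breaking rule} gives player $p$ a secondary utility $c_{p,e}+d_e(n_e)$ at action $e$. Here $n_e$ is the number of users of $e$, the $c_{p,e}$ are arbitrary constants, and the $d_e$ are arbitrary tables. Players compare pairs of primary and secondary utility lexicographically. Thus the rule only affects players who would otherwise be indifferent, and the zero rule gives back the original game.

\subsection{Squares}

A \emph{square} consists of a resource, a set $S$ of its roles, and an ordered pair of distinct roles $i,j\in S$. We call $i$ the \emph{driver} and $j$ the \emph{reader}. We associate two closed, possibly degenerate intervals with the square:
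\[
I \text{ has endpoints } u_i(S-j),\ u_i(S), \qquad J \text{ has endpoints } u_j(S-i),\ u_j(S).
\]
Exchanging driver and reader exchanges $I$ and $J$. The square is \emph{opposed} if one of $u_i(S)-u_i(S-j)$ and $u_j(S)-u_j(S-i)$ is positive and the other is negative.

Let $J^\circ$ denote the interior of $J$, and let $\one_X$ be the indicator function of $X$. The \emph{gain} of a finite list of squares, with repetitions allowed, is the function
\[
g=\sum_k\bigl(\one_{J_k^\circ}-\one_{I_k}\bigr).
\]
A nonempty list whose gain is nonnegative everywhere is a \emph{pump}.

We call $\cR$ \emph{rich} if the following holds for every utility value $v$ of $\cR$ and every nonempty open interval $U$ lying between two utility values of $\cR$. There are squares $1,\dots,m$ of $\cR$ with
\[
I_1\subseteq U,\qquad I_{k+1}\subseteq J_k^\circ\ \text{ for } k<m,\qquad v\in J_m^\circ .
\]
Informally, a small change of utility anywhere can be passed on to a change around $v$.

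\subsection{Potential Functions}

A function $\Phi$ on profiles is an \emph{ordinal potential} if, under every unilateral deviation, the changes of $\Phi$ and of the deviating player's utility have the same sign~\cite{MS96}. A game has the \emph{finite improvement property} (FIP) if it has no cycle of strictly improving moves.

A family of resources is \emph{rescalable} if there is a strictly increasing $\varphi\colon\R\to\R$, common to the family, such that each of its resources has a set function $F$ with
\begin{equation}\label{eq:marginal}
\varphi(u_i(S))=F(S)-F(S-i)\qquad\text{for all } i\in S\subseteq P.
\end{equation}
The entropy potential is the case in which $\varphi$ is the logarithm on the utility values and $F$ is the log-multinomial coefficient of the type counts.

\section{Rescaled Potentials Are Necessary}

\begin{theorem}\label{thm:main}
For every family $\cR$ of resources, the following are equivalent.
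\begin{enumerate}
\item[(i)] Every $\cR$-game has a PNE under every tie-breaking rule.
\item[(ii)] Every $\cR$-game has an ordinal potential.
\item[(iii)] Every finite subfamily of $\cR$ is rescalable.
\end{enumerate}
If $\cR$ is rich, then they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] Every $\cR$-game has a PNE.
\end{enumerate}
\end{theorem}

\begin{remark}[Energy interpretation]
To control the driver of a square, we must vary its outside offer across $I$. In return, we can vary an offer to the reader across $J$. A rescaling measures intervals so that every such exchange is fair. If there is no rescaling, some combination of squares returns more than it consumes. We use this surplus to sustain a signal that feeds back into its own negation.
\end{remark}

The first lemma finds the surplus. For an interval $I$, write $|I|_\varphi=\varphi(\max I)-\varphi(\min I)$.

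\begin{lemma}\label{lem:alternative}
\emph{(a)} A family satisfies \eqref{eq:marginal} for a given strictly increasing $\varphi$ if and only if it has no opposed square and $|I|_\varphi=|J|_\varphi$ for all its squares.

\emph{(b)} Suppose that a finite family has no opposed square and is not rescalable. Let $V$ be its set of utility values. Then some list of its squares has gain at least $0$ outside $V$, and gain at least $1$ on the open interval between two consecutive elements of $V$.
\end{lemma}

\begin{proof}
(a) The condition on squares is equivalent to the identities
\[
\varphi(u_i(S))-\varphi(u_i(S-j))=\varphi(u_j(S))-\varphi(u_j(S-i)).
\]
They follow from \eqref{eq:marginal}. Conversely, add the roles of $S$ one at a time and sum their rescaled utilities on arrival. By the identities, exchanging two consecutive arrivals does not change the sum. Hence the sum depends only on $S$, and we take it as $F(S)$.

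(b) Call the open intervals between consecutive elements of $V$ \emph{cells}. Let $A$ be the matrix with a row for each square and a column for each cell, whose entry is the value of $\one_{J^\circ}-\one_I$ on that cell. A strictly positive solution of $A\mu=0$ would give a rescaling by (a), by letting $\varphi$ increase by $\mu_C$ across each cell $C$.

Stiemke's lemma~\cite{Sti15} states that if there is no such solution, then some $y$ satisfies $y^\top A\ge0$ and $y^\top A\ne0$. Since $A$ is integral, we may take $y$ integral. List each square $k$ exactly $|y_k|$ times, exchanging driver and reader if $y_k<0$.
\end{proof}

We next build the gadgets. To treat tie-breaking at the same time, we let utilities lie in $\Lambda$, which is either $\R$ or $\R^2$ with the lexicographic order. In the second case, a utility $u$ from $\cR$ is read as $(u,0)$, tables take values in $\R^2$, and a role at a congestion resource may receive an additional constant $(0,c)$. Squares of such congestion resources may then occur in a pump. A game of this kind is an $\cR$-game together with a tie-breaking rule.

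For $\delta>0$ in $\Lambda$, let $I^{\delta}$ and $I^{-\delta}$ be the closed intervals obtained by moving both ends of $I$ outward and inward by $\delta$, respectively. The latter may be empty. For finite lists of closed intervals and all sufficiently small $\delta$,
\begin{equation}\label{eq:slack}
\sum_k\one_{I_k}\le\sum_k\one_{J_k^\circ}
\quad\Longrightarrow\quad
\sum_k\one_{I_k^{\delta}}\le\sum_k\one_{J_k^{-\delta}} .
\end{equation}
To see this, let $2\delta$ be smaller than every positive difference of endpoints. Given $x$, let $\hat x$ be the endpoint within distance $\delta$ of $x$ if there is one, and let $\hat x=x$ otherwise. Then $x\in I_k^\delta$ implies $\hat x\in I_k$, and $\hat x\in J_k^\circ$ implies $x\in J_k^{-\delta}$.

A \emph{wire} with levels $l<h$ is an action with the congestion table $a(1)=l$, $a(2)=h$. It is available to at most two players, its driver and its reader. Its \emph{range} is the open interval $(l,h)$. Its \emph{state} is $1$ if the driver chooses it and $0$ otherwise. The wire offers its reader $h$ in state $1$ and $l$ in state $0$. Its offer to the driver always lies in $[l,h]$.

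Suppose that the reader of a wire has exactly one other action, whose offers all lie in the range of the wire. In a PNE, the reader chooses this other action exactly if the wire has state $0$. If the other action is a second wire that this player drives, then the two wires have opposite states. We call this an \emph{inverter}. Its output levels can be chosen freely within the input range.

For finite lists $A,B$ of closed intervals, we write $A\to B$ if the following holds. Given input wires whose ranges contain the respective intervals of $A$, we can attach a gadget that supplies their readers and drives new output wires. The ranges of the output wires contain the respective intervals of $B$. Moreover, in every PNE of every game containing the gadget, if all input wires have the same state, then all output wires have that state. The rest of the game touches the gadget only by driving its inputs and reading its outputs. Gadgets can be composed and placed side by side.

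\begin{lemma}\label{lem:gadgets}
\emph{(a)} For every square and every closed interval $J'\subseteq J^\circ$, we have $(I)\to(J')$.

\emph{(b)} If $\sum_{X\in B}\one_X\le\sum_{X\in A}\one_X$, then $A\to B$.
\end{lemma}

\begin{proof}
(a) Create an action carrying the resource of the square, and fill the roles in $S\setminus\{i,j\}$ with residents. The reader of the input wire takes role $i$. Its offers there lie in $I$, so it is present exactly if the input state is $0$.

A new player takes role $j$ and also drives a wire whose levels lie in $J^\circ$ and whose range contains $J'$. The offer in role $j$ is $\max J$ for one input state and $\min J$ for the other. Hence the new wire either always copies the input state or always negates it. In the second case, we append an inverter.

(b) By \eqref{eq:slack}, we can choose output levels $l'<h'$ whose ranges contain the intervals of $B$ and satisfy
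\[
\sum_{\text{outputs}}\one_{[l',h']}\le\sum_{\text{inputs}}\one_{(l,h)} .
\]
We add one action with a congestion resource, the \emph{hub}. Each reader of an input wire and each driver of an output wire chooses between that wire and the hub. Let $n$ be the number of these players. Give each of them two labels $(e,f)$, namely $(l,h)$ for an input and $(h',l')$ for an output. If all inputs have state $0$, then each player's wire offers at most its label $e$. If all inputs have state $1$, then each player's wire offers at least its label $f$.

Sort the two kinds of labels separately as $e_1\le\dots\le e_n$ and $f_1\le\dots\le f_n$. For every $x$,
\[
\#\{k: e_k<x\}-\#\{k: f_k\le x\}
=\sum_{\text{inputs}}\one_{(l,h)}(x)-\sum_{\text{outputs}}\one_{[l',h']}(x)\ge0 .
\]
Taking $x=f_k$ gives $e_k<f_k$. The hub gets the nondecreasing table $a(k)=(e_k+f_k)/2$.

Suppose that all inputs have state $0$ and that the hub has $c<n$ users. One of the $c+1$ players with the smallest $e$-labels is outside the hub. It receives at most $e_{c+1}<a(c+1)$ and can improve. So in a PNE everyone uses the hub, and all outputs have state $0$.

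Suppose that all inputs have state $1$ and that the hub has $c\ge1$ users. One of them has an $f$-label of at least $f_c>a(c)$ and can improve. So in a PNE the hub is empty, and all outputs have state $1$.
\end{proof}

A pump needs many wires at once, and the gadgets promise nothing when these wires disagree. A naive feedback loop could therefore come to rest in a mixed state. The next proof pads all wires to a common range, where they can be forced to agree.

\begin{lemma}\label{lem:pump}
If there is an opposed square or a pump, then there is a game without a PNE. In this game, every player has at most two actions, and every action that does not carry a congestion resource is available to at most two mobile players.
\end{lemma}

\begin{proof}
For an opposed square, fill $S\setminus\{i,j\}$ with residents. Give the players in roles $i$ and $j$ private second actions that offer the midpoints of $I$ and $J$, respectively. One of them wants to use the square exactly if the other does, and the other wants the opposite. So there is no PNE.

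Now consider a pump with $M$ squares. For small $\delta$, implication \eqref{eq:slack} and Lemma~\ref{lem:gadgets} give
\begin{equation}\label{eq:grow}
(I_1,\dots,I_M)\to(J_1^{-\delta},\dots,J_M^{-\delta})\to(I_1^{\delta},\dots,I_M^{\delta}),
\end{equation}
where empty intervals are omitted. Let $K$ be the smallest closed interval containing all $I_k$.

\emph{Padding.} Let $K_1,\dots,K_M$ be closed intervals containing $K$. By Lemma~\ref{lem:gadgets}(b), we can split each $K_k$ into $I_k$ and the at most two closed pieces of $K_k\setminus(I_k^\delta)^\circ$. We apply \eqref{eq:grow} to the intervals $I_k$ and keep the other pieces. Merging again by Lemma~\ref{lem:gadgets}(b) yields
\[
(K_1,\dots,K_M)\to(K_1\cup I_1^\delta,\dots,K_M\cup I_M^\delta).
\]
Start with $M$ copies of $K$ and do this $M$ times, shifting the indices of the squares cyclically each time. Every copy is then united with every $I_k^\delta$, so
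\begin{equation}\label{eq:amplify}
(K,\dots,K)\to(K^\delta,\dots,K^\delta).
\end{equation}

\emph{Agreement.} Write $K^\delta=[\alpha,\beta]$. Take $M$ input wires whose ranges contain $K^\delta$, and $M$ output wires whose levels are the endpoints of $K^{\delta/2}$. The readers of the inputs and the drivers of the outputs each choose between their wire and a hub. The table of the hub is $a(k)=\alpha$ for $k\le M$ and $a(k)=\beta$ for $k>M$.

Consider a PNE in which the hub has $c$ users. The output wires offer values strictly between $\alpha$ and $\beta$. Hence an output driver in the hub implies $c>M$, and an output driver outside the hub implies $c<M$. So all outputs have the same state, \emph{whatever the inputs are}. If all inputs have state $0$, their $M$ readers use the hub, so $c\ge M$ and the outputs have state $0$. If all inputs have state $1$, none of their readers uses the hub, so $c\le M$ and the outputs have state $1$.

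\emph{Closing the loop.} Feed the outputs of the agreement gadget into \eqref{eq:amplify}. Invert each resulting wire, keeping $K^\delta$ inside its range, and use the inverted wires as the inputs of the agreement gadget. In a PNE, the outputs of the agreement gadget have a common state $z$. Then all its inputs have state $1-z$, and so do its outputs. This is a contradiction.
\end{proof}

The list from Lemma~\ref{lem:alternative} can fail to be a pump only at finitely many points. We repair these points by richness or by tie-breaking.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(iii) implies (ii).} A game uses finitely many resources from $\cR$. Take a rescaling $\varphi$ for them. Congestion resources satisfy \eqref{eq:marginal} for every $\varphi$, with $F(S)=\sum_{k=1}^{|S|}\varphi(a(k))$. Let $\Phi=\sum_eF_e(S_e)$, where $S_e$ is the set of occupied roles at action $e$. A deviation that changes a utility from $u$ to $u'$ changes $\Phi$ by $\varphi(u')-\varphi(u)$.

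\emph{(ii) implies (i).} Let $s_p$ be the action of player $p$, and set
\[
\Psi=\sum_pc_{p,s_p}+\sum_e\sum_{k=1}^{n_e}d_e(k).
\]
A deviation changes $\Psi$ by exactly the change in secondary utility. So a lexicographic maximizer of $(\Phi,\Psi)$ is a PNE. Also, (i) implies (iv) by taking the zero rule.

For the remaining implications, suppose that some finite subfamily is not rescalable. If it has an opposed square, then (i) and (iv) fail by Lemma~\ref{lem:pump}. Otherwise, Lemma~\ref{lem:alternative} gives a list of $M$ squares, a finite set $V$, and a cell $C$. The gain of the list is at least $0$ outside $V$, at least $1$ on $C$, and at least $-M$ on $V$.

\emph{If $\cR$ is rich, then (iv) fails.} Choose $M|V|$ disjoint open subintervals of $C$, and assign $M$ of them to each $v\in V$. For each such pair $(U,v)$, append the squares provided by richness. Their gain is
\[
-\one_{I_1}+\sum_{k<m}\bigl(\one_{J_k^\circ}-\one_{I_{k+1}}\bigr)+\one_{J_m^\circ}\ \ge\ \one_{\{v\}}-\one_U .
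\]
The extended list is therefore a pump, and Lemma~\ref{lem:pump} applies with $\Lambda=\R$.

\emph{In general, (i) fails.} Regard the list over $\Lambda=\R^2$. Its gain is at least $-M$ at the points $(v,0)$ with $v\in V$, at least $0$ elsewhere, and at least $1$ on $C\times\R$.

Choose $M|V|$ distinct points $w\in C$, and assign $M$ of them to each $v\in V$. For each pair $(w,v)$, take the congestion resource with two roles and table $a(1)=\min\{v,w\}$, $a(2)=\max\{v,w\}$. If $v<w$, give its driver the secondary constant $1$ and its reader the constant $-1$. Its square then has
\[
I=[(v,1),(w,1)],\qquad J=[(v,-1),(w,-1)].
\]
If $v>w$, exchange the two constants. In both cases, the gain of this square is $1$ at $(v,0)$, at least $-1$ on $\{w\}\times\R$, and at least $0$ elsewhere. Appending all these squares gives a pump. Lemma~\ref{lem:pump} now yields an $\cR$-game and a tie-breaking rule without a PNE.
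\end{proof}

Pumps also give an exact criterion that needs neither tie-breaking nor richness. Call an $\cR$-game \emph{pairwise} if every action that does not carry a congestion resource is available to at most two mobile players.

\begin{theorem}\label{thm:pair}
For every family $\cR$, the following are equivalent: every pairwise $\cR$-game has a PNE; every pairwise $\cR$-game has the FIP; and $\cR$ has neither an opposed square nor a pump.
\end{theorem}

\begin{proof}
The FIP implies existence, and existence excludes opposed squares and pumps by Lemma~\ref{lem:pump}. It remains to extract a pump from an improvement cycle of a pairwise game, assuming that no square is opposed.

Each move consists of a departure at some utility $y$ and an arrival at some utility $y'>y$. Assign the function $\one_{(y,\infty)}$ to the departure and $-\one_{[y',\infty)}$ to the arrival. They add up to $\one_{(y,y')}$. So the sum $D$ over the cycle is nonnegative and not identically zero. An arrival and a departure at the same utility $y$ add up to $-\one_{\{y\}}$, so deleting such a pair does not decrease the sum.

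At a congestion resource, the number of users rises from $k-1$ to $k$ as often as it falls from $k$ to $k-1$. Hence all its arrivals and departures can be deleted. At any other action, the set of users performs a closed walk on a subgraph of a four-cycle. After deleting opposite traversals of each edge, only full rounds of the four-cycle remain.

In a full round, the players can be named so that $i$ arrives, $j$ arrives, $i$ departs, and $j$ departs. Since the square is not opposed, one player arrives at the lower end of its interval and departs at the upper end, while the other does the reverse. Make the first one the driver. The round then contributes at most $\one_{J^\circ}-\one_I$. The squares of all remaining rounds thus have gain at least $D$. As $D$ is positive somewhere, their list is nonempty, and it is a pump.
\end{proof}

\begin{remark}[Ties matter]
Condition (iv) alone does not imply (iii). Let $\cR$ consist of one machine with two jobs of sizes $1$ and $2$, whose utility is minus the load. Its intervals are $[-3,-1]$ and $[-3,-2]$, so it is not rescalable. The point $-3$ lies in every $I$ and in no $J^\circ$, so there is no pump. No square is opposed and all $\cR$-games are pairwise. Hence they all have the FIP.
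\end{remark}

We finish the section with the computational consequences.

\begin{theorem}\label{thm:complexity}
\emph{(a)} For a finite family given by explicit rational utilities, one can decide in polynomial time whether it is rescalable, and if so compute $\varphi$ on the utility values and the functions $F$.

\emph{(b)} If some $\cR$-game has no PNE, then deciding whether an $\cR$-game has a PNE is NP-complete, already for a fixed finite set of resources. The same holds for $\cR$-games with tie-breaking rules.
\end{theorem}

\begin{proof}
(a) The equations \eqref{eq:marginal}, together with $\varphi(v')\ge\varphi(v)+1$ for consecutive utility values $v<v'$, form a linear program of polynomial size.

(b) Membership in NP is clear. For hardness, we use the standard idea of switching off an unstable gadget. Delete players from a game without a PNE as long as this property persists. We obtain a game $G$ without a PNE and a player $p$ such that $G$ without $p$ has one.

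We reduce from 3-SAT with at most four occurrences per variable, which is NP-complete~\cite{Tov84}. Each literal becomes an action with a congestion table $a$. The values $a(1)<\dots<a(4)$ lie below all utilities of $G$, and $a(5)=\dots=a(9)$ lies above them. For each variable, five players choose between its two literals. For each clause, we add a copy of $G$ in which $p$ may also choose the literals of the clause. Secondary utilities at literals are zero.

In a PNE, the five players of a variable choose the same literal. Otherwise, a less crowded one of the two literals has at most four users, and one of the five can improve by leaving it. Call the chosen literal true. A false literal offers at most $a(4)$ to a clause player. If some clause had no true literal, its player $p$ would stay in its copy of $G$, giving a PNE of $G$. So the formula is satisfied.

Conversely, given a satisfying assignment, send the variable players and all copies of $p$ to true literals. Let the remaining players of each copy play a PNE of $G$ without $p$. This profile is a PNE.
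\end{proof}

\section{Applications}

\subsection{The Reach of the Entropy Potential}

A \emph{valued type-composition resource} has roles of two types and a value $v>0$. Its utilities are
\[
u_i(S)=v\cdot\frac{|S|}{|\{j\in S: j\text{ has the type of }i\}|}.
\]
For $v=1$, these are the utilities $u'$ of~\cite{Entropy}. Let $\cT$ be the family of all such resources. Everything below also holds for the homophilic variant, in which the fraction is inverted.

A \emph{ratio resource} has utilities $u_i(S)=Z(S)/Z(S-i)$ for some positive set function $Z$. By the calculation in~\cite{Entropy}, the members of $\cT$ are ratio resources, where $Z(S)$ is $v^{|S|}$ times the multinomial coefficient of the type counts. Ratio resources are closed under products, positive role-specific factors, and positive congestion factors. The next theorem, which involves no tie-breaking, shows that nothing else can be added.

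\begin{theorem}\label{thm:ratio}
Let $\cR\supseteq\cT$ be a family with positive utilities. Every $\cR$-game has a PNE if and only if every member of $\cR$ is a ratio resource.
\end{theorem}

\begin{proof}
Ratio resources are exactly those that satisfy \eqref{eq:marginal} with $\varphi=\log$. Sufficiency thus follows from Theorem~\ref{thm:main}.

For necessity, consider a square of $\cT$ with $a$ users of the driver's type and $b$ users of the reader's different type. With $n=a+b$, it has
\[
I=\frac va\,[n-1,n],\qquad J=\frac ab\,I .
\]
We may choose $v$ freely and multiply $a$ and $b$ by a common integer. Hence, for every $x>0$ and every rational $\rho>0$, the family $\cT$ has squares with $I=[x,\frac{n}{n-1}x]$ and $J=\rho I$, for arbitrarily large $n$.

It follows that $\cR$ is rich. Given a utility value $y$ and an open interval $U$, pick a rational $\rho$ with $y/\rho\in U$. Then take such a square with $y/\rho\in I^\circ$ and $I\subseteq U$. So if every $\cR$-game has a PNE, Theorem~\ref{thm:main} shows that every finite subfamily is rescalable. In particular, no square is opposed.

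Suppose that some square of $\cR$ has $|I|_{\log}<|J|_{\log}$. Then $\rho I\subseteq J^\circ$ for some rational $\rho>0$. Choose squares of $\cT$ with factor $\rho$ whose driver intervals are short and adjacent. Their union can be made an interval $I'\supseteq I$ with $\rho I'\subseteq J^\circ$. Let $\varphi$ be a rescaling for the finitely many resources involved. Lemma~\ref{lem:alternative}(a) gives
\[
|J|_\varphi=|I|_\varphi\le|I'|_\varphi=|\rho I'|_\varphi<|J|_\varphi ,
\]
a contradiction. Exchanging driver and reader, we conclude that $|I|_{\log}=|J|_{\log}$ for all squares. Lemma~\ref{lem:alternative}(a), applied to each resource, now yields \eqref{eq:marginal} with $\varphi=\log$.
\end{proof}

\subsection{Weighted Bakers and Millers}

Suppose now that players have positive weights, and that total weights replace head counts. The resulting resources are not ratio resources in general. For example, two players of different types with weights $1$ and $2$ have the intervals $[1,3]$ and $[1,\frac32]$. Theorem~\ref{thm:ratio} therefore gives a game without a PNE, but that game uses action values and congestion resources. Both can be avoided.

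In the weighted Bakers and Millers game, let $B$ and $M$ be the total weights of the bakers and the millers at a location. Each baker there receives $M/B$ and each miller receives $B/M$. As in~\cite{Entropy}, players on both sides may have location restrictions.

\begin{theorem}\label{thm:bmg}
A weighted Bakers and Millers game with two-sided location restrictions need not have a PNE, even with three locations and three mobile players. For games of arbitrary size, deciding existence is NP-complete.
\end{theorem}

\begin{proof}
The resident bakers and millers at locations $1,2,3$ have total weights $(8,0)$, $(10,3)$, and $(21,8)$, respectively. A baker $b$ of weight $5$ and a miller $x$ of weight $3$ choose between locations $1$ and $2$. A miller $y$ of weight $5$ chooses between locations $1$ and $3$. Location $3$ always offers $\frac{21}{13}$ to $y$. Consider a PNE.

Suppose that $b$ is at location $1$. This location offers $y$ at least $\frac{13}{8}>\frac{21}{13}$, so $y$ is there. Then $x$ is at location $2$, since $\frac{10}{6}>\frac{13}{8}$. Now $b$ receives $\frac5{13}$ and can improve to $\frac6{15}$.

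Suppose that $b$ is at location $2$. Location $1$ offers $y$ at most $\frac85<\frac{21}{13}$, so $y$ is at location $3$. Then $x$ is at location $1$, since $\frac83>\frac{15}{6}$. Now $b$ receives $\frac3{15}$ and can improve to $\frac3{13}$.

Hence there is no PNE. Without $b$, placing $x$ at location $1$ and $y$ at location $3$ is a PNE.

Membership in NP is clear. For hardness, take a 3-SAT formula with $m$ clauses. Each literal becomes a location. For each variable, a miller of weight $5m$ chooses between its two literals, and we call the chosen literal true. For each clause, we add a copy of the game above in which $b$ may also choose the literals of the clause.

A false literal offers $0$ to $b$, and a true literal offers at least $1$. The best offer inside the copy lies strictly between $0$ and $1$. So in a PNE every clause has a true literal, since otherwise its copy would be in equilibrium.

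Conversely, take a satisfying assignment and restrict every copy of $b$ to its true literals. These bakers have equal weights, so they play a congestion game, which has a PNE~\cite{Ros73}. No variable miller wants to move to its false literal, as there is no baker there. All other players use the PNE of their copy without $b$.
\end{proof}

\subsection{Weighted Resource Selection with Homophilic Agents}

Here players are red or blue, and each maximizes the share of its own color in the total weight at its action. This is the weighted version of the impact-aware game of~\cite{GKLS} with threshold $\tau=1$.

\begin{theorem}\label{thm:rsg}
A weighted homophilic resource selection game with two types, individual action sets, and $\tau=1$ need not have a PNE. Deciding existence is NP-complete.
\end{theorem}

\begin{proof}
We measure utility by own-color weight divided by other-color weight, which induces the same preferences. There are five actions and five mobile players, with indices taken modulo $5$. Player $p_k$ is the reader at action $k$ and the driver at action $k+1$.
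\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\toprule
$k$ & residents (red, blue) & color and weight of $p_k$ & $I_k$ (for $p_{k-1}$) & $J_k$ (for $p_k$)\\
\midrule
1 & $(4,4)$ & blue, 7 & $[\frac5{11},\frac54]$ & $[\frac{11}5,\frac{11}4]$\\
2 & $(3,0)$ & blue, 1 & $[\frac73,\frac83]$ & $[\frac13,\frac83]$\\
3 & $(4,4)$ & red, 7 & $[\frac5{11},\frac54]$ & $[\frac{11}5,\frac{11}4]$\\
4 & $(29,16)$ & red, 7 & $[\frac94,\frac{43}{16}]$ & $[\frac94,\frac{43}{16}]$\\
5 & $(0,3)$ & red, 1 & $[\frac73,\frac83]$ & $[\frac13,\frac83]$\\
\bottomrule
\end{tabular}
\end{center}
We have $I_{k+1}\subseteq J_k^\circ$ for all $k$, so the best response of $p_k$ depends only on the choice of $p_{k-1}$. Let $z_k=1$ if $p_k$ chooses action $k+1$, and $z_k=0$ otherwise. In a PNE, $z_k=z_{k-1}$ if the two players have different colors, and $z_k=1-z_{k-1}$ if they have the same color. The second case occurs exactly for $k=2,4,5$. Three negations around a cycle are contradictory, so there is no PNE. Without $p_5$, letting $p_1,\dots,p_4$ respond in this order gives a PNE.

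Membership in NP is clear. Given a 3-SAT formula with $m$ clauses, create an action for each literal. For each variable, a blue player of weight $3m$ chooses between its two literals, and we call the chosen literal false. For each clause, add a copy of the game above in which $p_5$ may also choose the literals of the clause.

A false literal offers $p_5$ at most $\frac13$, while action $1$ of its copy offers at least $\frac5{11}$. So in a PNE every clause has a true literal. Conversely, given a satisfying assignment, send the blue variable players to false literals and the copies of $p_5$ to true literals. Each of them then meets only its own color and has maximum utility. The remaining players use the PNE of their copy without $p_5$.
\end{proof}

\section{Conclusion}

The entropy potential rescales utilities and then sums marginal contributions. For extensions of singleton congestion games, every existence guarantee that is robust to tie-breaking has a proof of this form. For rich families, so does every plain existence guarantee. In these settings, the search for an existence proof reduces to linear conditions on pairs of players.

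Three questions remain open. We have not characterized plain existence beyond rich families and pairwise games. Our gadgets need increasing congestion payoffs, and a theory for decreasing payoffs alone would have to include Milchtaich's games. Finally, Theorem~\ref{thm:bmg} restricts both bakers and millers, so it does not settle the weighted game in which millers may choose any location.

\end{document}
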